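# A Converse to Brockett's Condition for Output Tracking of Nonholonomic Robots with Two or More Acceleration Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback linearization of a nonholonomic robot breaks down at rest, and relaxing it can leave deadlocks. We determine exactly when a memoryless, time-invariant, locally Lipschitz feedback can nevertheless track an output. The robot has independent, bracket-generating velocity directions, each driven by an unconstrained acceleration input. Its configuration consists of an output in $\mathbb R^m$, $m\ge2$, and free variables in a closed connected manifold $F$. We prove that global tracking of all references of bounded speed, to any prescribed accuracy, is possible if and only if the Euler characteristic of $F$ is the index of an admissible vector field. The same feedback then gives exact convergence to constant references. If the condition fails, even uniform ultimate boundedness is impossible. In particular, one free heading angle always suffices, including for two-input robots such as cars with trailers. We also give a two-input robot for which the corresponding statement with velocity inputs is false.

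## I. INTRODUCTION

Dynamic feedback linearization (DFL) solves the trajectory tracking problem for a moving unicycle, but its feedback law is undefined at zero speed [1]. Tariq, Ali, and Akhtar [2] observed that Brockett's obstruction [3] does not apply when the heading is left free, and asked for a time-invariant Lipschitz controller that works through stops and reversals. They relaxed DFL into a quadratic program and added an acceleration bias. Their error bound assumes that the closed loop never meets a certain deadlock set.

Several other approaches are available. A look-ahead point gives practical position tracking for the unicycle [4], and outputs with an invertible decoupling matrix can be stabilized by smooth feedback [5]. These methods require at least as many inputs as outputs. More general methods add something to the controller: Coron [6] uses a clock, Morin and Samson [7] use internal states on a torus, and Borisevich [8] uses continuation dynamics.

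For time-invariant feedback, Mansouri [9] and Kvalheim and Koditschek [10] extended Brockett's necessary condition to target sets with nonzero Euler characteristic. Further necessary conditions appear in [11], [12], and [11] asks for a condition that is also sufficient. To our knowledge, no converse was known for tracking or for two-input robots, the class that includes unicycles, cars, and trailers.

This leads to the question studied here: *Which variables of a nonholonomic robot must be left free for a time-invariant Lipschitz feedback to track the others without deadlock?*

We answer it for the dynamically extended model, in which all velocities are states. We first construct a controller with one scalar memory variable. Since the path of a driftless system depends only on the direction of its velocity, we can then store that variable in the robot's *speed*. The contributions are:

1. a necessary and sufficient index condition for global practical tracking together with exact regulation, under Assumptions 1–3 below (Theorem 1);
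2. a proof that the condition holds whenever $\chi(F)=0$, and only then if there are fewer inputs than outputs (Corollary 2);
3. a two-input example showing that the dynamic extension cannot be dropped (Theorem 9).

The necessity proof follows the Poincaré–Hopf argument of [3], [10]. The sufficiency proof starts from a homotopy of the type in [11] and corrects it locally, in the spirit of the h-principle [13]. It uses the conjugation of flows from [14], [15] and Artstein's passage from Lyapunov functions to feedback [16]. Coron and Praly [17] showed, by different examples, that adding an integrator can make stabilization possible.

## II. NOTATION AND BACKGROUND

### A. Notation

Smooth means $C^\infty$. Norms on manifolds refer to fixed Riemannian metrics. Partial differentials such as $\partial_xW$ are row covectors, and $XW$ is the derivative of $W$ along a vector field $X$. A *cutoff* is a smooth function with values in $[0,1]$. The Euler characteristic is denoted by $\chi$.

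We often use the following consequence of partitions of unity. If an inequality holds near each point for all sufficiently large (or small) positive values of a parameter, then it holds everywhere when the parameter is a suitable smooth positive function.

### B. Preliminaries

**Definition 1.** A system is *uniformly ultimately bounded* (UUB) if its solutions exist for all $t\ge0$ and there is a compact absorbing set with the following property. For each compact set of initial states there is $T$ such that all solutions starting there lie in the absorbing set for $t\ge T$.

A continuous vector field $X$ with compact zero set has an integer Poincaré–Hopf index $\operatorname{ind}X$. We use these standard facts; see [18] and [10, Secs. 2–3].

- **(F1)** The index is invariant under homotopies whose zeros stay in a compact set. It is additive over separated groups of zeros and multiplicative for product fields.
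- **(F2)** A field pointing outward along the boundary of a compact manifold $N$ has index $\chi(N)$ in $N$.
- **(F3)** If $N$ is compact and connected, a field with no zeros on $\partial N$ and index zero in $N$ can be made nowhere zero by a change in the interior.
- **(F4)** A locally Lipschitz autonomous UUB system has a compact, globally asymptotically stable set inside its absorbing set [19]. There is a smooth proper function $V\ge0$ that vanishes exactly on that set and has negative derivative elsewhere [20]. Each $\{V\le c\}$, $c>0$, is a deformation retract of the state space.

### C. Background on the Extended Model

The configuration is $q=(y,\theta)\in M=\mathbb R^m\times F$, where $y$ is the output and $\theta$ is left free. With $G=[g_1\ \cdots\ g_r]$, the extended model is

$$\dot q=G(q)u,\qquad \dot u=a,\qquad u,a\in\mathbb R^r. \tag{1}$$

This is the usual form, after a preliminary feedback, of a nonholonomic mechanical system actuated in all its allowed directions [4], [5]. A vector field is *admissible* if it equals $Gk$ for a continuous map $k:M\to\mathbb R^r$.

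## III. PROBLEM FORMULATION

**Assumption 1.** We have $m\ge2$, and $F$ is a compact connected smooth manifold without boundary, possibly a point.

**Assumption 2.** The fields $g_i$ are smooth and pointwise linearly independent. Together with their iterated Lie brackets, they span every tangent space of $M$.

**Assumption 3.** The reference satisfies $y_{\rm ref}\in C^1([0,\infty);\mathbb R^m)$ and $\|\dot y_{\rm ref}\|\le\bar v$.

*Remark 1.* Assumptions 1 and 2 force $r\ge2$. The reference may stop or reverse, and it need not be a feasible motion of the robot.

Let $\Pi:\mathbb R^m\to\mathbb R^{m_0}$ select the coordinates of $y$ on which $G$ depends. For a unicycle, $m_0=0$. Put

$$e=y-y_{\rm ref},\qquad \zeta=\Pi y_{\rm ref},\qquad x=(e,\theta,\zeta)\in\mathcal X=\mathbb R^m\times F\times\mathbb R^{m_0}.$$

A *plant field* is a vector field on an open subset of $\mathcal X$ with no $\zeta$ component. The $g_i$ define plant fields, and (1) becomes

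$$\dot x=G(x)u+B\dot y_{\rm ref},\qquad \dot u=a,\qquad Bd=(-d,0,\Pi d). \tag{2}$$

Write $\mathcal X_*=\{x:e\ne0\}$ and $\mathcal T=\{(x,u):e=0,\ u=0\}$.

**Problem 1.** Given $\bar v,\epsilon,\lambda>0$, find one feedback $a=\kappa(x,u)$ with the following properties for all references satisfying Assumption 3.

- **P1.1** The map $\kappa$ is locally Lipschitz.
- **P1.2** All solutions exist for $t\ge0$ and satisfy
$$\|e(t)\|\le\max\{\epsilon,\ C(x(0),u(0))\exp(-\lambda t)\},$$
where $C$ is continuous and independent of the reference. The state $(x,u)$, and hence $(e,\dot e)$, is UUB, uniformly over references with $\zeta$ in a given compact set.
- **P1.3** For each constant reference, $\{e=0,u=0\}$ is globally asymptotically stable. Moreover, $(e,u)\to0$ whenever $\zeta$ is bounded and $\dot y_{\rm ref}\to0$.

## IV. TIME-INVARIANT TRACKING CONTROLLER

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

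*(a) Problem 1 is solvable for all $\bar v,\epsilon,\lambda>0$.*

*(b) Some locally Lipschitz feedback $a=\kappa_0(q,u)$ makes (1) UUB.*

*(c) Some admissible vector field on $M$ has compact zero set and index $\chi(F)$.*

*The feedback in (a) can be chosen smooth outside $\mathcal T$.*

**Corollary 2.** *Under Assumptions 1 and 2, statements (a)–(c) hold if $\chi(F)=0$. Suppose that some continuous vector field $T$ lies nowhere in the span of the $g_i$, as is always the case when $r<m$. Then they hold only if $\chi(F)=0$.*

*Proof.* The field $g_1$ has no zeros, so its index is zero. If $T$ exists, the homotopy $Gk+hT$, $0\le h\le1$, shows that every admissible field with compact zero set has index zero. If $r<m$, the orthogonal complement of the span of the $g_i$ has rank greater than $\dim F$. Since $M$ deformation retracts onto $F$, this bundle has a nowhere-zero section. ∎

We prove Theorem 1 in Sections IV-A to IV-E.

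### A. Necessity

Taking $y_{\rm ref}=0$ shows that (a) implies (b).

Assume (b), and let $f=(Gu,\kappa_0)$. Apply (F2) to $-f$ on a sublevel set from (F4). This gives $\operatorname{ind}(-f)=\chi(M\times\mathbb R^r)=\chi(F)$.

Write $-f=(Gw_1,w_2)$ with $(w_1,w_2)=(-u,-\kappa_0)$. Rotate this pair through a right angle to $(-\kappa_0,u)$. Then replace $\kappa_0(q,u)$ by $\kappa_0(q,hu)$ and decrease $h$ from one to zero. Since $G$ is injective, the zero set throughout is the compact set of equilibria of $f$.

The final field is the product of $-G\kappa_0(\cdot,0)$ and the identity field on $\mathbb R^r$. By (F1), the admissible field $-G\kappa_0(\cdot,0)$ has index $\chi(F)$. This proves (c).

### B. The Bias Direction and Local Maneuvers

From here through Section IV-E, assume (c).

**Lemma 3.** *There are a smooth map $b:\mathcal X_*\to\mathbb S^{r-1}$, depending only on $(e/\|e\|,\theta)$, and a smooth family $Z_h$, $h\in[0,1]$, of nowhere-zero plant fields on $\mathcal X_*$, such that $Z_0=(-e,0,0)$ and $Z_1=Gb$.*

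*Proof.* Let $Gk$ be as in (c), with all zeros in $\{\|y\|<R\}$. Choose a continuous field equal to $Gk$ for $\|y\|\le R$ and to $(y,0)$ for $\|y\|\ge2R$. Its index is $\chi(F)$ by (F2), so its index in the intermediate shell is zero. The shell is connected because $m\ge2$. By (F3), we may assume that it contains no zeros.

Identify $T_qM$ with $\mathbb R^m\times T_\theta F$. The field in the shell gives a homotopy of nonzero vectors from $(Gk)(R\hat e,\theta)$ to $(\hat e,0)$, parametrized by $(\hat e,\theta)\in\mathbb S^{m-1}\times F$.

Put $\hat e=e/\|e\|$, and let $b$ be a close smooth unit approximation of $-(k/\|k\|)(R\hat e,\theta)$. Moving the $y$ argument of $G$ along a segment joins $G(x)b$ to $G(R\hat e,\theta)b$ through nonzero vectors. Combining these homotopies, with the first one negated, joins $Gb$ to $(-e,0,0)$. Finally, smooth the homotopy with its endpoints fixed. ∎

Let $U\subset\mathcal X_*$ be open. A *pulse* in $U$ is a field $\alpha Gc$, where $\alpha\in C_c^\infty(U)$ and the constant vector $c\in\mathbb R^r$ is linearly independent of $b(x)$ for every $x\in\operatorname{supp}\alpha$.

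**Lemma 4.** *Let $f$ be the time-one map of a smooth time-dependent plant field with compact support in $U$. Then $f$ is a uniform limit of finite compositions of time-one flows of pulses in $U$.*

*Proof.* These compositions form a group $\mathcal G$. Let $\mathcal V$ consist of the fields $\gamma_*p$, where $\gamma\in\mathcal G$ and $p$ is a pulse. Their flows belong to $\mathcal G$. Also, $\mathcal V$ is closed under multiplication by smooth functions, since $\alpha\gamma_*p=\gamma_*((\alpha\circ\gamma)p)$.

The pointwise span of $\mathcal V$ is invariant under $\mathcal G$. Differentiating along the flows of pulses shows that this span contains all iterated brackets of pulses. Since $r\ge2$, at each $x$ there is a basis $c_1,\dots,c_r$ with no member parallel to $b(x)$. The fields $Gc_j$ agree with pulses near $x$. By Assumption 2, $\mathcal V$ therefore spans all plant directions.

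A partition of unity now writes each compactly supported plant field as a finite sum of members of $\mathcal V$. By the Lie–Trotter product formula, its flow is a uniform limit of elements of $\mathcal G$. Approximation by fields that are piecewise constant in time completes the proof. ∎

### C. A Controller with One Auxiliary State

We next add a directly controlled scalar $z$ and work on $\mathcal X_*\times\mathbb R$. The following lemma repairs a Lyapunov function after a local change of the dynamics.

**Lemma 5.** *Let $J=[\tau_0,\tau_1]$, let $U$ be a manifold, and let $W$ be smooth on $J\times U$. Suppose that $\partial_\tau W<0$ outside a compact subset of $\operatorname{int}J\times U$, and that $W(\tau_1,\xi)<W(\tau_0,\xi)$ for every $\xi$. Then $W$ can be changed on a compact subset of $\operatorname{int}J\times U$ into a smooth $W'$ with $\partial_\tau W'<0$ everywhere.*

*Proof.* Put $g=-\partial_\tau W$. Choose a product cutoff $\psi=\psi_1(\tau)\psi_2(\xi)$, compactly supported in the interior and equal to one on the exceptional set. Since $\int_Jg\,d\tau>0$, taking $\psi_1=1$ on nearly all of $J$ makes

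$$\bar g(\xi)=\int_J\psi_1g\,d\tau\Big/\int_J\psi_1\,d\tau$$

positive on $\operatorname{supp}\psi_2$. Then $g'=(1-\psi)g+\psi\bar g$ is positive and has the same integral over $J$ as $g$. Take $W'(\tau,\xi)=W(\tau_0,\xi)-\int_{\tau_0}^{\tau}g'$. ∎

Choose a cutoff $h(z)$ equal to zero for $|z|\le1/8$ and to one for $|z|\ge1/4$. Choose a smooth $\mu(x)>0$ with $\mu\,|Z_h\log\|e\|^2|<1/32$ for all $h\in[0,1]$. Define

$$W_0=\log\|e\|^2+z^2,\qquad E=\mu Z_{h(z)}-z\,\partial_z. \tag{3}$$

Then $EW_0<0$. Indeed, $EW_0=-2\mu-2z^2$ for $|z|\le1/8$, and $2z^2\ge1/32$ elsewhere.

The robot can follow $E$ where $|z|\ge1/4$. We will remove the remaining part of $E$ step by step. A *stage* is a quadruple $(s,k,\ell,W)$ of smooth maps, with $k$ valued in $\mathbb R^r$ and the others scalar, such that the field

$$X=sE+Gk+\ell\,\partial_z$$

satisfies:

- **(S1)** $s\ge0$ and $XW<0$;
- **(S2)** $k$ is nowhere a nonzero multiple of $b$;
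- **(S3)** $k=0$ and $\ell\ge0$ on a neighborhood of $\operatorname{supp}s$.

Thus $(1,0,0,W_0)$ is a stage. A *clock* on an open set is a function $\tau=z+\sigma(x)$, with $\sigma$ smooth on $\mathcal X_*$, such that $E\tau>0$ on that set. Every point has a neighborhood with a clock, because $Z_h$ never vanishes.

**Lemma 6.** *Let $\Omega\subset\mathcal X_*\times\mathbb R$ be open and relatively compact, with a clock $\tau$, and let $K\subset\Omega$ be compact. Any stage can be changed on a compact subset of $\Omega$ into a stage such that*

$$s'\le s,\qquad s'=0\text{ on }K,\qquad \inf_\Omega W\le W'\le\sup_\Omega W\text{ on }\Omega.$$

*Proof.* Let $\Omega'$ be the intersection of $\Omega$ with the interior of $\{k=0,\ell\ge0\}$. It contains $K'=K\cap\operatorname{supp}s$. Since $X\ne0$, we have $\beta:=X\tau=sE\tau+\ell>0$ on $\Omega'$. In the coordinates $(\tau,x)$,

$$X=\beta(\partial_\tau+Y),\qquad Y=s\mu Z_{h(z)}/\beta.$$

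*Step 1: Two operations.* The following operations preserve $\beta$, (S2), and (S3).

- **(O1)** Multiply $Y$ by $1-\psi$, where the cutoff $\psi$ has compact support in a part of $\Omega'$ where no pulses have been added. This replaces $(s,\ell)$ by $((1-\psi)s,\ (1-\psi)\ell+\psi\beta)$.
- **(O2)** Add $\sum_j\omega_j(\tau)p_j(x)$ to $Y$, where $p_j=\alpha_jGc_j$ are finitely many pulses and the $\omega_j$ have disjoint supports. The sum must have compact support in $\Omega'$, away from $\operatorname{supp}s$ and from earlier pulses. On the support of the $j$th term, $k$ becomes $\beta\omega_j\alpha_jc_j$ and $\ell$ changes by $-\beta\omega_j\,p_j\sigma$.

*Step 2: One box.* A *box* $\mathcal B$ over $J=[\tau_0,\tau_1]$ is the union of the orbit segments of $\partial_\tau+Y$ over $J$ that start in a relatively compact open set $U$. We require the segments starting in $\overline U$ to stay in $\Omega'$ and meet no added pulses. Let $\tau_*$ be the midpoint of $J$, and let $K_0\subset\operatorname{int}\mathcal B$ be compact. We construct a stage with $s=0$ on $K_0$, changing only a compact subset of $\operatorname{int}\mathcal B$ and adding pulses only arbitrarily near $\tau_*$.

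Let $H$ be the transfer map of the flow from $\tau_0$ to $\tau_1$. By (S1) and compactness,

$$\inf_{\xi\in U}\,[W(\tau_0,\xi)-W(\tau_1,H\xi)]>0. \tag{4}$$

Apply (O1) with $\psi=1$ on $K_0$ and support in $\operatorname{int}\mathcal B$. For $\alpha\in[0,1]$, the field $\partial_\tau+(1-\alpha\psi)Y$ differs from the original only on a compact subset of the interior, so its orbits cross the box. Let $H_-^\alpha$ and $H_+^\alpha$ be its transfer maps from $\tau_0$ to $\tau_*$ and from $\tau_*$ to $\tau_1$. Then

$$f_\alpha=(H_+^\alpha)^{-1}\circ H\circ(H_-^\alpha)^{-1}$$

is a compactly supported isotopy of the middle slice $U_*\subset\mathcal X_*$. It starts at the identity and preserves $\zeta$. Lemma 4 gives pulses $p_j$ in $U_*$ whose composed flow $\tilde f$ makes $H_+^1\circ\tilde f\circ H_-^1$ arbitrarily uniformly close to $H$.

Fix these pulses, and let $P$ be the union of their supports. Apply (O1) again, with cutoff $\psi_1((\tau-\tau_*)/\delta)\psi_2(x)$ and small $\delta>0$. Here $\psi_1$ equals one near $[-1,1]$ and has support in $[-2,2]$, while $\psi_2$ equals one near $P$ and has compact support in $U_*$. Then apply (O2), using functions $\omega_j\ge0$ of integral one with consecutive supports in $[\tau_*-\delta,\tau_*+\delta]$.

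Across this last interval, points of $P$ are mapped exactly by $\tilde f$. All other points are fixed by $\tilde f$ and move by $O(\delta)$. In the rest of the slab $|\tau-\tau_*|\le2\delta$, all points move by $O(\delta)$. Hence the new transfer map of the box tends uniformly to $H_+^1\circ\tilde f\circ H_-^1$ as $\delta\to0$.

By (4), we can choose first $\tilde f$ and then $\delta$ so that $W$ is smaller at the exit of each new orbit than at its entry. Lemma 5, in coordinates that straighten the new flow, restores (S1). The new values of $W$ lie between its entry and exit values, as required.

*Step 3: Covering $K'$.* Choose $\Delta>0$ so small that every curve through $K'$ with $\|dx/d\tau\|\le\|Y\|$ stays in a fixed compact subset of $\Omega'$ for clock time $4\Delta$ in both directions. Operation (O1) does not increase $\|Y\|$. Thus, if $J$ has length at most $4\Delta$ and carries no added pulses, each compact part of $K'$ over $\operatorname{int}J$ lies in the interior of a box over $J$.

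For integers $j$, first apply Step 2 with

$$J=[(4j-2)\Delta,(4j+2)\Delta],\qquad K_0=K'\cap\{|\tau-4j\Delta|\le\Delta\},$$

placing the pulses in $|\tau-4j\Delta|<\Delta/2$. Then apply it with

$$J=[(4j+\tfrac12)\Delta,(4j+\tfrac72)\Delta],\qquad K_0=K'\cap\{|\tau-(4j+2)\Delta|\le\Delta\}.$$

The intervals in each round have disjoint interiors, and those in the second round contain no pulses from the first. Finitely many sets $K_0$ are nonempty, and together they cover $K'$. ∎

**Proposition 7.** *There are smooth $W,k,\ell$ on $\mathcal X_*\times\mathbb R$ such that*

$$\partial_xW\,Gk+\ell\,\partial_zW<0,\qquad |W-W_0|\le\tfrac14, \tag{5}$$

*and $k$ is nowhere a negative multiple of $b$. For $|z|\ge1/2$, we have $W=W_0$ and $k=\mu b$.*

*Proof.* Let $d=\dim\mathcal X+1$. Cover $\{|z|\le1/4\}$ by relatively compact open subsets of $\{|z|<1/2\}$ that have clocks and on which $W_0$ oscillates by at most $1/(4d+4)$.

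After refinement, the cover is locally finite and splits into $d+1$ families, each consisting of pairwise disjoint sets. For example, take the open vertex stars in the barycentric subdivision of a sufficiently fine triangulation, grouped by the dimension of the original simplex. Choose compact subsets of these open sets that still cover $\{|z|\le1/4\}$.

Starting from $(1,0,0,W_0)$, apply Lemma 6 to one whole family at a time. Each family increases $\sup|W-W_0|$ by at most $1/(4d+4)$. At the end, $s=0$ for $|z|\le1/4$. Since $Z_{h(z)}=Gb$ elsewhere,

$$X=G(k+s\mu b)+(\ell-sz)\partial_z.$$

Rename these two coefficients $k$ and $\ell$. The claims follow from (S1)–(S3). ∎

### D. Storing the Auxiliary State in the Speed

We now bend a ray in velocity space so that its point at speed $1+z$ has approximately the direction $k(x,z)$. The condition that $k$ avoids the direction $-b$ makes this possible even when $r=2$.

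**Proposition 8.** *There is a smooth function $L(x,v)$ on $\mathcal X_*\times\mathbb R^r$ such that*

$$\partial_vL=0\quad\Longrightarrow\quad\partial_xL\,Gv<0. \tag{6}$$

*Moreover, $L=\log\|e\|^2+\|v-b\|^2$ for $\|v\|\ge2$, and $|L-\log\|e\|^2|\le10$ for $\|v\|\le2$.*

*Proof.* The closed set $\mathcal C=\{\partial_zW=0\}$ lies in $\{|z|<1/2\}$. By (5), $\partial_xW\,Gk<0$ on $\mathcal C$. For a sufficiently small smooth $\nu(x)>0$, this remains true with $k+\nu b$ in place of $k$. The vector $k+\nu b$ is neither zero nor a negative multiple of $b$. Its direction $c(x,z)$ is therefore smooth, differs from $-b$, and satisfies

$$\partial_xW\,Gc<0\quad\text{on }\mathcal C. \tag{7}$$

The rotation

$$R(x,z)=I+2cb^\top-\frac{(b+c)(b+c)^\top}{1+b^\top c}$$

sends $b$ to $c$ and equals $I$ for $|z|\ge1/2$. Hence

$$v=R(x,\|w\|-1)\,w \tag{8}$$

defines a smooth family of norm-preserving diffeomorphisms of $\mathbb R^r$, with inverse $w=R(x,\|v\|-1)^\top v$.

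Write $w=(1+z)b+w_\perp$, with $w_\perp\perp b$. Choose a cutoff $\psi$ equal to one near zero and to zero on $[1,\infty)$, with $|\psi'|\le2$. Define

$$L(x,v)=W_0(x,z)+\|w_\perp\|^2+\psi(\|w_\perp\|^2)\,(W-W_0)(x,z).$$

The first two terms sum to $\log\|e\|^2+\|w-b\|^2$. The last term is at most $1/4$ in absolute value. It vanishes for $\|w\|\ge2$, where also $w=v$. This proves the two estimates.

The derivative of $L$ in $w_\perp$ is $2(1+\psi'\cdot(W-W_0))w_\perp^\top$, and the factor in parentheses is at least $1/2$. Thus $\partial_vL=0$ forces $w_\perp=0$ and $(x,z)\in\mathcal C$. At such a point, (8) gives $v=(1+z)c$. The chain rule gives $\partial_xL=\partial_xW$, because the derivatives in $z$ and $w_\perp$ vanish. Since $1+z>0$, (7) implies (6). ∎

### E. The Feedback Law

We now prove that (c) implies (a). The variable $v$ will be the velocity $u$ divided by a speed scale $\rho(x)$. This scale is small near $e=0$ to ensure Lipschitz continuity, and large away from $e=0$ to dominate the reference.

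*Step 1: Saturation.* Fix a nondecreasing cutoff $\vartheta$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Write $\vartheta_j=\vartheta(\|v\|-j)$. Choose a smooth nondecreasing function $S$ equal to $\exp$ on $[0,25]$ and constant on $[26,\infty)$. Set

$$\Lambda(x,v)=\begin{cases}\exp L,&\|v\|\le4,\\ \|e\|^2S(\|v-b\|^2),&\|v\|\ge2.\end{cases}$$

The formulas agree on the overlap, and $c_1\|e\|^2\le\Lambda\le c_2\|e\|^2$ for constants $c_1,c_2>0$. Furthermore,

$$\partial_v\Lambda\,v\ge0\ \text{ for }\|v\|\ge2,\qquad \partial_v\Lambda\,v>0\ \text{ for }2\le\|v\|\le4. \tag{9}$$

For $\|v\|\ge7$, $\Lambda$ is a constant multiple of $\|e\|^2$. By (6) and compactness, there is a smooth $\gamma_0(x)>0$ on $\mathcal X_*$ with

$$\partial_x\Lambda\,Gv-\gamma_0\|\partial_v\Lambda\|^2<0\quad\text{for }\|v\|\le4. \tag{10}$$

Put $A(x,v)=(1-\vartheta_4)\gamma_0\,\partial_v\Lambda^\top$, which vanishes for $\|v\|\ge5$.

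*Step 2: The speed scale.* Let $\epsilon_1=\epsilon\sqrt{c_1/c_2}$. Choose a smooth $\rho\ge0$ on $\mathcal X$, vanishing exactly where $e=0$, such that

$$\rho\sup_v\,(\|A\|+\|\partial_xA\|+\|\partial_vA\|)\le1\quad\text{for }0<\|e\|\le\epsilon_1/2, \tag{11}$$

and

$$\rho\,\partial_x\Lambda\,Gv+\bar v\|\partial_x\Lambda\,B\|+2\lambda\Lambda<0 \tag{12}$$

whenever $\|e\|\ge\epsilon_1$, $\|v\|\le2$, and $\partial_v\Lambda=0$.

To obtain (11), sum the members of a compactly supported, locally finite partition of unity on $\mathcal X_*$ with sufficiently small positive coefficients. To obtain (12), add a sufficiently large function supported in $\{\|e\|>\epsilon_1/2\}$. This works by (6).

Next choose a smooth $\Gamma>0$ on $\mathcal X$ such that, on $\mathcal X_*$,

$$\Gamma>9\|\partial_x\rho\,G\|+\sup_{\|v\|\ge4}\|\partial_x\Lambda\,G\|. \tag{13}$$

The right side is locally bounded near $e=0$, because $\|\partial_xb\|=O(1/\|e\|)$ there.

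With $v=u/\rho$ and $\Psi(t)=\int_0^t\vartheta(s-3)\,ds$, define

$$V(x,u)=\Lambda(x,v)+\rho\,\Psi(\|v\|), \tag{14}$$

$$a_0(x,u)=-\Gamma\vartheta_2u+(1-\vartheta_4)(\partial_x\rho\,Gu)\,v-\rho^2A(x,v). \tag{15}$$

For $\|u\|>7\rho$, these formulas reduce to $V=c_3\|e\|^2+\|u\|-c_4\rho$ and $a_0=-\Gamma u$, with constants $c_3,c_4$. They therefore extend smoothly to $\{e=0,u\ne0\}$. Set $V=0$ and $a_0=0$ on $\mathcal T$. Then

$$c_1\|e\|^2+\max\{0,\|u\|-4\rho\}\le V\le c_2\|e\|^2+\|u\|. \tag{16}$$

So $V$ is continuous and vanishes exactly on $\mathcal T$. Its sublevel sets are compact when $\zeta$ is restricted to a compact set.

*Step 3: Lipschitz continuity.* We can write

$$a_0=-\Gamma u+\rho N(x,v)-\rho^2A(x,v),$$

where $N=[\Gamma(1-\vartheta_2)+(1-\vartheta_4)\partial_x\rho\,Gv]\,v$ is smooth on $\mathcal X\times\mathbb R^r$ and vanishes for $\|v\|\ge5$. Also, $\rho\,\partial_uv=I$ and $\rho\,\partial_xv=-v\,\partial_x\rho$.

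Together with (11), these identities show that the first derivatives of $a_0$ are bounded near each point of $\mathcal T$, and that $\|a_0\|=O(\|u\|+\rho)$ there. Since $\mathcal T$ is a submanifold of codimension at least two, $a_0$ is locally Lipschitz.

*Step 4: Constant references.* Let $\dot y_{\rm ref}=0$ and $a=a_0$. For $e\ne0$,

$$\dot v=-[\Gamma\vartheta_2+\vartheta_4\,\partial_x\rho\,Gv]\,v-\rho A.$$

The bracket is zero for $\|v\|\le2$ and, by (13), nonnegative for $\|v\|\le7$. Using (9), and $\partial_v\Lambda=0$ for $\|v\|\ge7$, we get

$$\dot\Lambda\le\rho\,(\partial_x\Lambda\,Gv-\partial_v\Lambda\,A).$$

This is negative for $\|v\|\le4$ by (10). For $\|v\|\ge4$, it is at most $\|\partial_x\Lambda\,G\|\,\|u\|$.

The second term of (14) vanishes for $\|v\|\le3$. For $\|v\|\ge3$, we have $v^\top A\ge0$, and hence $u^\top a_0/\|u\|\le-\Gamma\|u\|+5|\dot\rho|$. Since $0\le t\Psi'(t)-\Psi(t)\le4\Psi'(t)$,

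$$\frac{d}{dt}(\rho\Psi)=\Psi'\frac{u^\top a_0}{\|u\|}-(\|v\|\Psi'-\Psi)\dot\rho\le\Psi'\,(9\|\partial_x\rho\,G\|-\Gamma)\|u\|.$$

This expression is nonpositive, and $\Psi'=1$ for $\|v\|\ge4$. Thus (13) gives $\dot V<0$ whenever $e\ne0$. If $e=0$ and $u\ne0$, then $\dot V=-\Gamma\|u\|<0$. Hence $\dot V<0$ everywhere outside $\mathcal T$.

*Step 5: Moving references.* On the closed set $\mathcal S=\{V\ge c_1\epsilon^2\}$, consider the continuous function

$$\eta=\partial_xV\,Gu+\partial_uV\,a_0+\bar v\|\partial_xV\,B\|+2\lambda V.$$

By (9) and (14), $\partial_uV\,u>0$ if $\|v\|\ge2$, and also if $e=0$ and $u\ne0$. So a point of $\mathcal S$ with $\partial_uV=0$ has $e\ne0$ and $\|v\|<2$. At such a point,

$$V=\Lambda,\qquad\partial_v\Lambda=0,\qquad\partial_xV=\partial_x\Lambda,\qquad\|e\|\ge\epsilon_1,$$

and (12) gives $\eta<0$.

Consequently, there is a smooth $\gamma(x,u)\ge0$, vanishing near $\mathcal T$, with $\eta<\gamma\|\partial_uV\|^2$ on $\mathcal S$. The controller is

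$$\kappa=a_0-\gamma\,\partial_uV^\top. \tag{17}$$

It is smooth outside $\mathcal T$ and satisfies P1.1 by Step 3.

For every reference satisfying Assumption 3, we have $\dot V<-2\lambda V$ on $\mathcal S$. Therefore

$$V(t)\le\max\{c_1\epsilon^2,\ V(0)\exp(-2\lambda t)\}.$$

Since $\zeta$ is bounded on finite time intervals, (16) excludes finite escape. It also gives P1.2, with $C=\sqrt{V/c_1}$.

The added term in (17) can only decrease $\dot V$. Step 4 therefore gives global asymptotic stability for constant references.

Finally, suppose that $\zeta$ is bounded and $\dot y_{\rm ref}\to0$. The solution stays in a compact set. For each $\delta>0$, on the part of that set where $V\ge\delta$, the derivative of $V$ with $\dot y_{\rm ref}=0$ is bounded above by a negative constant. The remaining term $\partial_xV\,B\dot y_{\rm ref}$ tends to zero uniformly there. So $V\le\delta$ eventually. This proves P1.3 and completes the proof of Theorem 1. ∎

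*Remark 2.* The theorem gives no explicit bound on the control effort, and $\dot e$ is shown to be bounded rather than small. By time scaling, $c^2\kappa(x,u/c)$ attains the same accuracy for references of speed at most $c\bar v$. For starts from rest in a compact set, with $\zeta$ confined to a compact set, its velocities are $O(c)$ and its accelerations are $O(c^2)$. Any positive actuator limits can thus be met in this setting for sufficiently slow references.

### F. The Dynamic Extension Cannot Be Dropped

An *overtwisted disk* in a contact three-manifold is an embedded disk tangent to the contact planes along its boundary. Bennequin's theorem [21], [22] states that the standard contact structure on $\mathbb R^3$ has no such disk. In suitable coordinates, that structure is the kernel of $\cos\psi\,ds_1+\sin\psi\,ds_2$.

**Theorem 9.** *There are fields $g_1,g_2$ on $\mathbb R^2\times\mathbb S^1$ satisfying Assumption 2 for which Problem 1 is always solvable, but the following holds. For any $\epsilon>0$ and any constant reference with $\|y_{\rm ref}\|>\epsilon+\sqrt\pi$, no locally Lipschitz velocity feedback $u=k(q)$ makes $\dot q=Gu$ UUB with absorbing set $\{\|y-y_{\rm ref}\|\le\epsilon\}$.*

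*Proof.* In polar coordinates $(\varrho,\varphi)$ on the $y$ plane, let

$$\alpha=\cos(\varrho^2)\,d\theta+\sin(\varrho^2)\,d\varphi.$$

This form is smooth, and $\alpha\wedge d\alpha=2\,dy_1\wedge dy_2\wedge d\theta$. Its kernel is therefore a contact structure, hence bracket generating. It is an orientable plane bundle over a space homotopy equivalent to a circle, so it has a global frame $g_1,g_2$. Corollary 2 solves Problem 1. The disk $\mathcal O=\{\theta=0,\ \varrho^2\le\pi\}$ is overtwisted.

Suppose that the velocity feedback exists. Its absorbing set misses $\mathcal O$. For the function $V$ in (F4), we thus have $\mathcal O\subset\{c<V<c'\}$ for some $0<c<c'$.

On $\{c\le V\le c'\}$ we have $\partial_qV\,G\ne0$, so there is a smooth admissible field $X$ with $XV=1$. Its flow identifies the component of $\{c<V<c'\}$ containing $\mathcal O$ with $\Sigma\times(c,c')$, where $\Sigma$ is a closed connected surface and $X=\partial_t$.

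Since $\alpha(\partial_t)=0$, the form $\alpha$ is a family of nowhere-zero one-forms on $\Sigma$. Hence $\chi(\Sigma)=0$, and the universal cover of $\Sigma$ is $\mathbb R^2$. On $\mathbb R^2\times(c,c')$, the lifted form is a positive multiple of $\cos\psi\,ds_1+\sin\psi\,ds_2$ for a smooth real function $\psi(s,t)$.

The contact condition gives $\partial_t\psi\ne0$. Thus $(s,t)\mapsto(s,\psi(s,t))$ is a contact embedding into standard $\mathbb R^3$. The disk $\mathcal O$ lifts to the cover, and its image contradicts Bennequin's theorem. ∎

## V. EXAMPLES

### A. Unicycles, Cars, and Trailers

For the unicycle with position output, $F=\mathbb S^1$ and $m_0=0$. Corollary 2 gives one feedback satisfying P1.1–P1.3 for every reference of speed at most $\bar v$, with no deadlock assumption. Here both velocities are states, whereas [2] extends only the linear velocity.

Next consider a car towing any number of trailers hitched at the axle midpoints. This two-input system is bracket generating [23]. Restrict each steering or hitch angle $\delta_i$ to an interval $(-\bar\delta_i,\bar\delta_i)$, with $0<\bar\delta_i\le\pi/2$. Take as outputs the position of the last trailer and the variables $\tan(\pi\delta_i/(2\bar\delta_i))$, giving the latter zero references. Only one heading is free, so $F=\mathbb S^1$, and $\zeta=0$.

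A time-invariant locally Lipschitz feedback then makes the last trailer track every planar reference of speed at most $\bar v$ with ultimate error at most $\epsilon$. It works from every state within the joint limits and respects those limits for all time. If the reference velocity tends to zero, so do the position error, the joint angles, and the velocities.

### B. Free Variables with Nonzero Euler Characteristic

If $F$ is a point and $r<m$, Corollary 2 gives a global form of Brockett's obstruction.

For a vehicle in $\mathbb R^3$ with free axis direction $\theta\in\mathbb S^2$, consider the three-input kinematics

$$\dot y=(\theta^\top u)\theta,\qquad\dot\theta=u-(\theta^\top u)\theta.$$

Along the straight homotopy from the admissible field with $u=y$ to the field $(y,0)$, zeros occur only at $y=0$. The admissible field therefore has index $\chi(\mathbb S^2)=2$, and Problem 1 is solvable. So condition (c) is strictly weaker than $\chi(F)=0$. In contrast, Corollary 2 rules out UUB for every two-input model (1) on $\mathbb R^3\times\mathbb S^2$ satisfying Assumption 2.

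## VI. CONCLUSION

Under Assumptions 1–3 and with unconstrained acceleration inputs, one index condition decides whether a memoryless, time-invariant, locally Lipschitz feedback can track the output of a nonholonomic robot. When it holds, one feedback gives any prescribed tracking accuracy together with exact regulation. When it fails, even UUB is impossible. One free heading always suffices, and the dynamic extension is essential for some two-input robots. The result is an existence theorem; explicit controllers with moderate control effort, and the case where only one velocity is extended, are not treated here.
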